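\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}
\title{Identifiability of Nonlinear Networks\\ from Equivalent Edge Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equivalent edge function between two nodes is the nonlinear counterpart of the effective conductance, and it is used to test whether a network tolerates a negative edge. A linear network is determined by its effective resistances. This work asks whether a nonlinear network is determined by the equivalent edge functions across its edges. For continuous nondecreasing edge functions, we show that this holds exactly on ring graphs, whose blocks are single edges or are built by successively gluing cycles along an edge. On every other connected simple graph, and for every finite $r$, two different networks with $C^r$ edge functions of uniformly positive slope have the same data. In contrast, uniqueness holds on every graph, with negative edges allowed, among networks that have a strictly convex cocontent, a nondegenerate linearization, and $C^\infty$ edge functions near the origin. A cubic example shows that nondegeneracy cannot be dropped. We finally give two four-node networks with identical equivalent edge functions, only one of which always reaches agreement after the same two negative edges are added.
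\end{abstract}
\begin{IEEEkeywords}
Effective resistance, identifiability, nonlinear circuits, ring graphs, signed networks.
\end{IEEEkeywords}

\section{Introduction}

The amount of antagonism that a cooperative network can absorb is an electrical quantity. In a linear consensus network, one negative edge is harmless when its magnitude is below the inverse of the effective resistance between its ends~\cite{ZB}. Chen, Zelazo, Wang and Shen~\cite{CZWS} extended this test to nonlinear couplings. They replaced the effective conductance by the \emph{equivalent edge function}, the current-voltage law of the whole network as seen from two terminals. Their test covers one negative edge, or several of which no two lie on a common cycle.

For linear networks, nothing is lost by looking at two terminals at a time. The effective resistances between all pairs determine the Laplacian, and on a known graph one measurement per unknown weight is enough; see~\cite{BBNW} and the references there. They therefore determine the response to any set of negative edges. This paper asks the corresponding question for the objects of~\cite{CZWS}: \emph{do the equivalent edge functions determine the edge functions?}

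The closest nonlinear results that we know use other data. Johnson~\cite{Johnson} proved that a circular planar network with bijective edge functions can be recovered from its full boundary response on exactly the same graphs as a linear one. There, all boundary nodes are driven simultaneously. Washburn and Simons~\cite{WS} recover a constitutive law from the equilibrium positions of free nodes. The forward problem of eliminating nodes is studied in~\cite{SBH}. In our problem any edge may be probed, but only two nodes are driven at a time and no other potential is observed. Unlike in~\cite{Johnson}, the linear and nonlinear answers turn out to differ. Our contributions are the following.
\begin{itemize}
\item[i)] On every graph, the equivalent edge functions across the edges determine the network among those with a strictly convex cocontent, a nondegenerate linearization, and $C^\infty$ edge functions near the origin. Negative edges are allowed, and the linearization bounds the number of derivatives needed (Theorem~\ref{thm_smooth}).
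\item[ii)] On ring graphs, which include all connected outerplanar graphs, they determine the network among all those with continuous nondecreasing edge functions (Theorem~\ref{thm_ring}).
\item[iii)] On every other graph, no finite number of derivatives gives uniqueness for all networks, even for odd edge functions with slopes bounded away from zero (Theorem~\ref{thm_main}).
\end{itemize}
These results share one mechanism. In a network of strictly increasing edges, a measurement across one edge puts a strictly smaller tension on all the others. The inverse problem is thus a delay equation in which the logarithm of the tension plays the role of time. Two solutions can separate only by an oscillation that grows out of the origin, and the graph decides how smooth that oscillation can be.

Section~\ref{sec_model} sets up the model. Section~\ref{sec_unique} proves the two uniqueness theorems, and Section~\ref{sec_non} constructs the indistinguishable networks. Section~\ref{sec_ex} gives explicit examples, and Section~\ref{sec_end} concludes.

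\paragraph*{Preliminaries}
The graph $\G=(\mathcal V,\E)$ of a network is finite, simple and connected, with labeled nodes. Parallel edges are merged by adding their functions. The neighbors of $p$ form the set $\mathtt N_p$. Each edge $k=(p,q)$ has a fixed orientation, and $\bb_k=\e_p-\e_q$ is its column in the incidence matrix $E$. A \emph{block} is a bridge or a maximal 2-connected subgraph. The spectral radius of a matrix is $\rho(\cdot)$, and $C^{\circ m}$ is the entrywise $m$th power of $C$.

\section{Nonlinear Networks and Two-Terminal Data}\label{sec_model}

\subsection{The Network Model}

A \emph{network} $\Psi$ on $\G$ assigns to each edge a continuous function $\psi_k:\R\to\R$ with $\psi_k(0)=0$. Potentials $\y\in\R^{\mathcal V}$ produce tensions $\zeta_k=\bb_k^T\y$ and flows $\psi_k(\zeta_k)$. The \emph{cocontent} and its gradient are
\[
\mathbf G(\y)=\sum_{k\in\E}\int_0^{\bb_k^T\y}\!\psi_k(\tau)\,d\tau,\qquad
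\nabla\mathbf G(\y)=E\Psi(E^T\y).
\]
Single integrators coupled by $\Psi$ obey $\dot\y=-\nabla\mathbf G(\y)$.

\begin{definition}
A network is \emph{monotone} if every $\psi_k$ is nondecreasing. It is \emph{strictly convex} if $\mathbf G$ is strictly convex on $\mathbf 1^\perp$.
\end{definition}

Monotone networks may have dead zones, saturations and zero edge functions. Strictly convex networks may have negative edges. A network of strictly increasing edge functions belongs to both classes.

\subsection{Equivalent Edge Functions}

An \emph{operating point} for terminals $p,q$ and tension $\zeta$ is a vector $\y$ such that, for some $\mu\in\R$,
\begin{equation}\label{eq_op}
y_p-y_q=\zeta,\qquad E\Psi(E^T\y)=\mu\,(\e_p-\e_q).
\end{equation}
As in~\cite{CZWS}, the \emph{equivalent edge function} is $\bar\psi_{pq}(\zeta)=\mu$. The next lemma collects standard facts; compare \cite[Lemma~2, Prop.~4]{CZWS} and \cite[Thm.~2.4]{Johnson}.

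\begin{lemma}\label{lm_basic}
Consider a monotone or strictly convex network.
\begin{itemize}
\item[i)] Operating points exist and are the minimizers of $\mathbf G$ subject to $y_p-y_q=\zeta$. The minimum $\bar G_{pq}(\zeta)$ is convex and $C^1$, and $\mu=\bar G_{pq}'(\zeta)$. Thus $\bar\psi_{pq}$ is well defined, continuous, nondecreasing and zero at the origin.
\item[ii)] If the network is strictly convex, the tensions at the operating point are unique and continuous in $\zeta$, and $\bar\psi_{pq}$ is strictly increasing.
\item[iii)] If all edge functions are strictly increasing and $\zeta\ne0$, then $|\zeta_l|<|\zeta|$ on every edge $l$ not joining $p$ and $q$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
In a monotone network, truncating the potentials to the interval between $y_q$ and $y_p$ does not increase $\mathbf G$. In a strictly convex network, $\mathbf G$ has its minimum at $\mathbf 0$ and hence has compact sublevel sets in $\mathbf 1^\perp$. So a minimizer exists, and by convexity \eqref{eq_op} characterizes the minimizers. Moreover,
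\[
\mu t\le \bar G_{pq}(\zeta+t)-\bar G_{pq}(\zeta)\le \mathbf G(\y+t\e_p)-\mathbf G(\y),
\]
and the right side is $\mu t+o(t)$. This gives i). Strict convexity and compactness give ii).

In iii), a nonterminal node with maximal or minimal potential shares that potential with all its neighbors. Hence all potentials lie between those of the terminals, and an edge from a maximum to a minimum must join the terminals.
\end{IEEEproof}

For an edge $k=(p,q)$ we write $\bar\psi_k=\bar\psi_{pq}$ and $\bar G_k=\bar G_{pq}$. The edge $k$ remains in the network during this measurement.

\begin{definition}
Networks $\Psi=(\psi_k)$ and $\Phi=(\phi_k)$ on $\G$ are \emph{indistinguishable} if $\bar\psi_k=\bar\phi_k$ on $\R$ for every $k\in\E$.
\end{definition}

There is one measured function for each unknown function. On a complete graph, all pairs of nodes are measured.

\subsection{The Linearized Network}

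We call $w\in\R^{\E}$ \emph{nondegenerate} if $L=E\,\mathrm{diag}(w)E^T$ is positive definite on $\mathbf 1^\perp$. Every positive $w$ is nondegenerate. For nondegenerate $w$, put
\[
Y=E^TL^\dagger E,\qquad R_k=Y_{kk},\qquad C_{kl}=\frac{Y_{kl}}{\sqrt{R_kR_l}}.
\]
Here $R_k$ is the effective resistance across edge $k$. No two columns of $E$ are parallel, so $|C_{kl}|<1$ for $k\ne l$ by the Cauchy--Schwarz inequality. The \emph{characteristic matrix} is
\begin{equation}
M_w(s)=\big[\,|C_{kl}|^s\,\big]_{k,l\in\E},\qquad \re s>0,
\end{equation}
with $0^s=0$. It tends to the identity $I$ as $\re s\to\infty$, uniformly in the imaginary part of $s$.

\section{Identifiable Networks}\label{sec_unique}

We first restrict the edge functions and allow any graph. We then restrict the graph and drop all smoothness.

\subsection{Smooth Signed Networks}

\begin{theorem}\label{thm_smooth}
Consider strictly convex networks $\Psi,\Phi$ on $\G$ whose edge functions are $C^r$ near the origin, for an integer $r\ge1$. Suppose that $w=(\psi_k'(0))$ and $\tilde w=(\phi_k'(0))$ are nondegenerate and that
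\begin{equation}\label{eq_order}
\rho\big(M_w(r+1)-I\big)<1.
\end{equation}
If $\Psi$ and $\Phi$ are indistinguishable, then $\Psi=\Phi$. Condition~\eqref{eq_order} holds for all large $r$, so it can be omitted when the edge functions are $C^\infty$ near the origin.
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: the slopes agree.} Apply a small tension $\zeta$ across edge $k$ of $\Psi$. All tensions tend to zero with $\zeta$, so $\psi_l(\zeta_l)=(w_l+o(1))\zeta_l$. Solving \eqref{eq_op} with these weights gives
\begin{equation}\label{eq_lin}
\bar\psi_k(\zeta)/\zeta\to1/R_k,\qquad \zeta_l/\zeta\to Y_{kl}/R_k .
\end{equation}
Let tildes denote the quantities of $\Phi$. Then $R_k=\tilde R_k$, and the usual argument for linear networks applies:
\begin{align*}
0&=\sum_k(w_k-\tilde w_k)(\tilde R_k-R_k)\\
&=\operatorname{tr}\big((L-\tilde L)(\tilde L^\dagger-L^\dagger)\big)=\sum_i(\theta_i+\theta_i^{-1}-2).
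\end{align*}
Here $\theta_i>0$ are the eigenvalues of the diagonalizable map $\tilde L^\dagger L$ on $\mathbf 1^\perp$. They must all equal one, so $w=\tilde w$.

\emph{Step 2: an equation for the difference.} Let $f_l=\psi_l-\phi_l$, and let $\y,\tilde\y$ be operating points of the two networks for a small tension $\zeta$ across $k$. The terminal flows are equal, so subtracting the two copies of \eqref{eq_op} gives
\[
\sum_l f_l(\zeta_l)\bb_l+\hat L(\y-\tilde\y)=\mathbf 0.
\]
The weight of edge $l$ in the Laplacian $\hat L$ is the mean of $\phi_l'$ between $\zeta_l$ and $\tilde\zeta_l$, which tends to $w_l$. Multiply on the left by $\bb_k^T\hat L^\dagger$. Since $\bb_k^T(\y-\tilde\y)=0$, we obtain $\sum_l(Y_{kl}+o(1))f_l(\zeta_l)=0$. Set $g_l(t)=\sqrt{R_l}\,f_l(\sqrt{R_l}\,t)$ and $\zeta=\sqrt{R_k}\,t$. By \eqref{eq_lin}, as $t\to0$,
\begin{equation}\label{eq_diff}
g_k(t)=-\sum_{l\ne k}\big(C_{kl}+o(1)\big)\,g_l\big((C_{kl}+o(1))\,t\big).
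\end{equation}

\emph{Step 3: the Taylor polynomials agree.} We proceed order by order, as in the higher-order linearization method for inverse problems~\cite{LLLS}. Step~1 gives $g_l(t)=o(t)$. Suppose $g_l(t)=c_lt^m+o(t^m)$ for all $l$, where $2\le m\le r$. Then \eqref{eq_diff} gives $C^{\circ(m+1)}c=\mathbf 0$.

The matrix $C^{\circ2}$ is the Gram matrix of the matrices $(L^\dagger)^{1/2}\bb_k\bb_k^T(L^\dagger)^{1/2}/R_k$. These are linearly independent because $\G$ is simple, so $C^{\circ2}$ is positive definite. The entrywise product of a positive definite matrix and a positive semidefinite matrix with positive diagonal is positive definite \cite[Thm.~7.5.3]{HJ}. Hence $C^{\circ(m+1)}$ is positive definite and $c=\mathbf 0$. By induction, $g_l(t)=o(t^r)$.

\emph{Step 4: the functions agree near zero.} Let $N=M_w(r+1)-I$ and $v=\sum_{j\ge0}N^j\mathbf 1$. Then $v$ is positive and $Nv=v-\mathbf 1\le\theta v$ for some $\theta<1$. The number
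\[
\delta=\max_l\ \sup_{0<|t|\le t_0}\frac{|g_l(t)|}{v_l|t|^r}
\]
is finite by Step~3. For small $t_0$, the arguments on the right of \eqref{eq_diff} stay in $[-t_0,t_0]$, and \eqref{eq_diff} gives $\delta\le\frac{1+\theta}{2}\delta$. Thus $\delta=0$.

\emph{Step 5: continuation.} Consider the compact intervals $J_l(h)=\{\zeta:\bar G_l(\zeta)\le h\}$, computed for $\Psi$. Let $h^*$ be the supremum of those $h$ for which every $f_l$ vanishes on $J_l(h)$. Step~4 gives $h^*>0$. Suppose that $h^*$ is finite.

Let $\zeta^*$ be an endpoint of $J_k(h^*)$, with operating point $\y^*$ across $k$. Then $\mathbf G(\y^*)=h^*$, so $\bar G_l(\bb_l^T\y^*)\le h^*$ for every $l$. For $l\ne k$ this inequality is strict. Otherwise $\y^*$ would also be an operating point across $l$, and the nonzero vector $\nabla\mathbf G(\y^*)$ would be parallel to both $\bb_k$ and $\bb_l$.

For $\zeta$ near $\zeta^*$, the operating point $\y$ of $\Psi$ therefore has $f_l(\zeta_l)=0$ for all $l\neq k$. It follows that
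\[
E\Phi(E^T\y)=\big(\bar\psi_k(\zeta)-f_k(\zeta)\big)\bb_k .
\]
So $\y$ is also an operating point of $\Phi$, and $\bar\phi_k=\bar\psi_k$ forces $f_k(\zeta)=0$. Every $f_k$ thus vanishes on a neighborhood of $J_k(h^*)$, contrary to the definition of $h^*$.
\end{IEEEproof}

Regarding a missing edge as an edge with the zero function, we can recover the graph as well.

\begin{corollary}\label{cor_graph}
Consider two strictly convex networks on the same node set, with $C^\infty$ edge functions near the origin and nondegenerate slopes there. If their equivalent edge functions agree for all pairs of nodes, then they have the same nonzero edges and the same edge functions.
\end{corollary}

\subsection{Monotone Networks on Ring Graphs}

The relevant class of graphs was introduced in the study of toric ideals.

\begin{definition}[\cite{GRV}]
A graph is a \emph{ring graph} if each block other than a bridge can be built from a cycle by repeating the following step: join the two ends of an existing edge by a path of length at least two whose interior nodes are new.
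\end{definition}

Trees, cacti, outerplanar graphs and 2-trees are ring graphs. The graphs $K_4$ and $K_{2,3}$ are not.

\begin{theorem}\label{thm_ring}
Indistinguishable monotone networks on a ring graph are equal.
\end{theorem}
\begin{IEEEproof}
The function $\bar\psi_k$ depends only on the block containing $k$, because an operating point of that block extends by constants to the rest of the graph. For a bridge, $\bar\psi_k=\psi_k$. We may therefore assume that $\G$ is 2-connected.

First let $\G$ be a cycle, and suppose $\Psi\ne\Phi$. Fix $\delta>0$ such that $|\psi_k(\zeta)-\phi_k(\zeta)|\ge\delta$ for some $(k,\zeta)$, and choose such a pair with $|\zeta|$ minimal. Reversing an edge replaces $\psi_l(\cdot)$ by $-\psi_l(-\,\cdot)$. We may thus assume that $\zeta>0$, that $k=(p,q)$, and that the other edges form a directed path from $p$ to $q$.

Apply the tension $\zeta$ across $k$, and let $\mu,\tilde\mu$ be the flows along this path in the two networks. Both are nonnegative, and $\psi_k(\zeta)+\mu=\phi_k(\zeta)+\tilde\mu$. Exchanging the networks if necessary, we have $\mu\ge\tilde\mu+\delta>0$. The path tensions $\zeta_l$ of $\Psi$ are then positive. There are at least two of them and they sum to $\zeta$, so each is less than $\zeta$. The path tensions $\tilde\zeta_l$ of $\Phi$ have the same sum, so $\zeta_l\le\tilde\zeta_l$ for some $l$. For this edge,
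\[
\psi_l(\zeta_l)-\phi_l(\zeta_l)\ge\psi_l(\zeta_l)-\phi_l(\tilde\zeta_l)=\mu-\tilde\mu\ge\delta,
\]
which contradicts the minimality of $|\zeta|$.

Now let $\G$ arise from a smaller 2-connected ring graph $\G'$ by attaching a path $P$ to the ends of an edge $k$. A connected subnetwork that meets the rest in two nodes can be replaced by one edge carrying its equivalent edge function. By Lemma~\ref{lm_basic}~i), this amounts to minimizing first over its interior nodes. It preserves monotonicity and the equivalent edge functions between the remaining nodes.

Replacing $\G'$ in both networks gives indistinguishable networks on the cycle $P+k$. Hence $\Psi$ and $\Phi$ agree on $P$. Replacing $P$ instead gives indistinguishable networks on $\G'$, in which the same function has been added to $\psi_k$ and to $\phi_k$. Induction completes the proof.
\end{IEEEproof}

\section{Indistinguishable Networks}\label{sec_non}

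We now prove the converse of Theorem~\ref{thm_ring}. We find weights for which $\det M_w$ has a zero far to the right, turn that zero into a nonlinear network near the origin, and extend the resulting pair of networks to all tensions.

\subsection{Zeros of the Characteristic Determinant}

A \emph{fork} is a node $p$ together with three neighbors $a,b,c$, each two of which are joined by a path in $\G-p$ with no interior node in $\mathtt N_p$. The next lemma is a variant of the characterization of ring graphs by chordless cycles in~\cite{GRV}. We prove the form that we need.

\begin{lemma}\label{lm_fork}
A 2-connected graph that is not a ring graph contains a fork.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal Q$ be maximal among the induced subgraphs that are 2-connected ring graphs. A shortest cycle is one such subgraph. Let $K$ be a component of $\G-\mathcal Q$, and let $S$ be its set of neighbors in $\mathcal Q$. Then $|S|\ge2$. If $S$ consisted of two adjacent nodes, a shortest path between them through $K$ would enlarge $\mathcal Q$. Two cases remain.

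Suppose $S$ contains nonadjacent nodes $p,q$. Let $D$ be the component containing $q$ after $p$ and $\mathtt N_p$ are deleted from $\mathcal Q$. The neighbors of $D$ in $\mathcal Q$ lie in $\mathtt N_p$ and separate $D$ from $p$, so there are at least two, say $a$ and $b$. Follow a path from $q$ to $p$ through $K$, and let $c$ be its first node in $\mathtt N_p$. The set $D$, together with the part of this path before $c$, is connected, avoids $p$ and $\mathtt N_p$, and is adjacent to $a,b,c$. This gives a fork.

Otherwise $S$ contains three mutually adjacent nodes. Let $K'\subseteq K$ be a minimal connected set adjacent to all three. Choose $c\in K'$ such that $K'-c$ is connected or empty. By minimality, one of the three nodes, say $p$, has $c$ as its only neighbor in $K'$. The other two, $a$ and $b$, are adjacent to each other and are joined to $c$ through $K'$. This again gives a fork.
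\end{IEEEproof}

The next proof nearly short-circuits $\G-p$. In the limit, the characteristic matrix reduces to a matrix $[e^{-\xi d_{ij}}]$ of the kind that defines the magnitude of a metric space~\cite{Leinster}.

\begin{lemma}\label{lm_roots}
Let $\G$ be 2-connected and not a ring graph, and let $r\ge1$. There are weights $w>0$ such that all $Y_{kl}$ are nonzero and $\det M_w$ has a zero with $\re s>r+1$.
\end{lemma}
\begin{IEEEproof}
Take a fork $(p;a,b,c)$ and let $\mathcal H=\G-p$, which is connected. If the three paths of the fork have disjoint interiors, they form a cycle through $a,b,c$. If not, their union contains a subdivided three-pointed star with leaves $a,b,c$. Call this cycle or star $\mathcal H_0$. It contains no other node of $\mathtt N_p$.

Give each of the three arcs of the cycle total resistance $3/2$, or each leg of the star total resistance $1/2$. Give the other edges of $\mathcal H$ weight $\eta>0$, and let $d_{ij}$ be the effective resistances in $\mathcal H$. As $\eta\to0$, we have $d_{ij}\to1$ for distinct $i,j\in\{a,b,c\}$. For all other distinct $i,j\in\mathtt N_p$, we have $d_{ij}\ge1/(\eta|\E|)\to\infty$. Therefore
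\[
\Delta(\xi):=\det\big[e^{-\xi d_{ij}}\big]_{i,j\in\mathtt N_p}\to(1+2e^{-\xi})(1-e^{-\xi})^2
\]
locally uniformly on $\re\xi>0$. The limit vanishes at $\xi=\ln2+\mathrm i\pi$. By Hurwitz's theorem, we can fix $\eta$ so that $\Delta$ has a zero $\xi_0$ with $\re\xi_0>0$. Also $\Delta\not\equiv0$, since $\Delta(\xi)\to1$ as $\xi\to+\infty$.

Now divide all weights of $\mathcal H$ by a small $\epsilon>0$, and give weight one to the $\nu$ edges at $p$. For $i,j\in\mathcal H$, the effective resistances in $\G$ satisfy
\[
R_{ij}=\epsilon d_{ij}+o(\epsilon),\qquad R_{pi}=1/\nu+O(\epsilon).
\]
The first estimate holds because eliminating $p$ adds only bounded weights to $\mathcal H$. In the second, shorting $\mathcal H$ gives the lower bound, and a unit flow divided equally among the edges at $p$ gives the upper bound.

For edges $k=(i,j)$ and $l=(i',j')$, we have $2Y_{kl}=R_{ij'}+R_{ji'}-R_{ii'}-R_{jj'}$. There are three cases for $k\ne l$.
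\begin{itemize}
\item If $k,l$ join $p$ to $i,j$, then
\[
|C_{kl}|=\frac{R_{pi}+R_{pj}-R_{ij}}{2\sqrt{R_{pi}R_{pj}}}=1-\frac{\nu\epsilon}{2}d_{ij}+o(\epsilon).
\]
\item If exactly one of $k,l$ meets $p$, then $C_{kl}=O(\sqrt\epsilon)$.
\item If both lie in $\mathcal H$, then $|C_{kl}|$ tends to its value in $\mathcal H$, which is less than one.
\end{itemize}
Consequently $\det M_w\big(2\xi/(\nu\epsilon)\big)\to\Delta(\xi)$ locally uniformly on $\re\xi>0$. By Hurwitz's theorem, $\det M_w$ has a zero $s=2(\xi_0+o(1))/(\nu\epsilon)$. Its real part exceeds $r+1$ for small $\epsilon$, and such a zero persists under small changes of $w$.

Finally, any two edges $k,l$ lie on a common cycle. If the weights off that cycle tend to zero, $Y_{kl}/R_k$ tends to its value for the cycle alone, which is nonzero. Each $Y_{kl}$ is thus a nonzero rational function of $w$, and an arbitrarily small change of $w$ makes all of them nonzero.
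\end{IEEEproof}

\subsection{Construction Near the Origin}

A zero $s=2+\lambda$ of $\det M_w$ gives a perturbation proportional to $\zeta|\zeta|^\lambda$ that leaves the data unchanged to first order. To preserve the data exactly, we use power series in $|\zeta|^\lambda$ and $|\zeta|^{\bar\lambda}$. The idea comes from the parameterization method for invariant manifolds~\cite{CFL}.

\begin{lemma}\label{lm_local}
Let $\G$, $w$ and the integer $r$ be as in Lemma~\ref{lm_roots}. There is a network $\Phi$ of odd $C^r$ functions with positive derivatives such that $\bar\phi_k(\zeta)=\zeta/R_k$ for all $k$ and all small $|\zeta|$, although $\Phi$ is not linear on any neighborhood of the origin.
\end{lemma}
\begin{IEEEproof}
Put $A_{kl}=Y_{kl}/R_k$. This is the tension on $l$ when the linear network has unit tension across $k$. By Lemma~\ref{lm_basic}~iii), $0<|A_{kl}|<1$ for $l\ne k$. The matrix $B(s)=[\,|A_{kl}|^s]$ is diagonally similar to $M_w(s)$.

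The real parts of the zeros of $\det B$ have a finite supremum $2+\sigma$, with $\sigma>r-1$. Choose a zero $2+\lambda$ with $\re\lambda>\max\{r-1,\sigma/2\}$. Then
\begin{equation}\label{eq_nonres}
\det B(2+i\lambda+j\bar\lambda)\ne0\quad\text{for } i,j\ge0,\ i+j\ge2.
\end{equation}
Choose $v\ne\mathbf 0$ with $B(2+\lambda)v=\mathbf 0$, taking $v$ real if $\lambda$ is real.

\emph{Step 1: the function space.} Let $\mathbb H$ be the real Banach algebra of bounded holomorphic functions on $\{|z_1|,|z_2|<1\}$ satisfying $\overline{F(z_1,z_2)}=F(\bar z_2,\bar z_1)$, with the supremum norm. These functions are real where $z_2=\bar z_1$. Let $\mathbb H_2$ be the closed subspace of functions without constant or linear terms.

Fix $l\neq k$. For $F\in\mathbb H$ and for $a\in\mathbb H$ near the constant $A_{kl}$, put $[a]=\sgn(A_{kl})\,a$ and
\[
(F\star a)(z)=F\big([a(z)]^\lambda z_1,\ [a(z)]^{\bar\lambda}z_2\big),
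\]
using principal powers. Both powers are bounded in modulus by a constant less than one, and conjugation shows that $F\star a\in\mathbb H$. We have
\[
F\star a=\sum_{i,j\ge0}F_{ij}\,z_1^iz_2^j\,[a]^{i\lambda+j\bar\lambda},\qquad |F_{ij}|\le\|F\|.
\]
This series and its termwise derivative in $(F,a)$ converge locally uniformly. Hence $(F,a)\mapsto F\star a$ is $C^1$. We also set $F\star1=F$.

\emph{Step 2: the forward map.} For $F\in\mathbb H^{\E}$ near $w$ and $k=(p,q)$, consider
\begin{equation}\label{eq_H}
\sum_l a_l\,(F_l\star a_l)\,\bb_l=\mu\,\bb_k,\qquad a=E^Tx,
\end{equation}
where $x\in\mathbb H^{\mathcal V}$, $x_p=1$, $x_q=0$ and $\mu\in\mathbb H$. For $F=w$, the operating point $x^0$ of the linear network is a solution, with $a_l=A_{kl}$ and $\mu=1/R_k$. At this solution, the derivative of the nonterminal rows with respect to the nonterminal entries of $x$ is an invertible principal submatrix of $L$. The implicit function theorem solves these rows for $x$. Row $p$ then defines $\mu=:T_k(F)$, and row $q$ holds because the rows sum to zero. The map $T=(T_k)$ is $C^1$ near $w$.

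Linearize \eqref{eq_H} in a direction $f\in\mathbb H^\E$ and multiply by $(x^0)^T$. The variation $\delta x$ drops out, because $(x^0)^TL\,\delta x=\bb_k^T\delta x/R_k=0$. This leaves
\begin{equation}\label{eq_DT}
(DT(w)f)_k=f_k+\sum_{l\ne k}A_{kl}^2\,(f_l\star A_{kl}).
\end{equation}
Thus $DT(w)$ multiplies the coefficient vector of $z_1^iz_2^j$ by $B(2+i\lambda+j\bar\lambda)$. It maps $\mathbb H_2^\E$ to itself, and is injective there by \eqref{eq_nonres}. The sum in \eqref{eq_DT} evaluates $f$ only on a smaller bidisc, so it is a compact operator by Montel's theorem. By the Fredholm alternative, $DT(w)$ is invertible on $\mathbb H_2^\E$.

\emph{Step 3: solving $T(F)=T(w)$.} Take
\[
F=w+\epsilon(vz_1+\bar vz_2)+h,\qquad \epsilon\in\R,\quad h\in\mathbb H_2^\E .
\]
At $z=0$, equation \eqref{eq_H} is that of the linear network. Hence $x(0)=x^0$ and $T(F)(0)=T(w)$. Differentiating \eqref{eq_H} in $z_1$ at $z=0$, and multiplying by $(x^0)^T$ as before, gives
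\[
\partial_{z_1}T(F)(0)=\epsilon B(2+\lambda)v=\mathbf 0 .
\]
The $z_2$ derivative is its conjugate. So $(\epsilon,h)\mapsto T(F)-T(w)$ takes values in $\mathbb H_2^\E$. It vanishes at $(0,0)$, where its derivative in $h$ is invertible. The implicit function theorem gives a small $\epsilon\ne0$ and an $h$ with $T(F)=T(w)$.

\emph{Step 4: the edge functions.} For small $|\zeta|$, define the real odd functions
\begin{align*}
\phi_l(\zeta)&=\zeta F_l\big(|\zeta|^\lambda,|\zeta|^{\bar\lambda}\big)\\
&=w_l\zeta+2\epsilon\zeta\re\big(v_l|\zeta|^\lambda\big)+O\big(|\zeta|^{1+2\re\lambda}\big).
\end{align*}
If $v_l\neq0$, then $\phi_l$ is not linear on any neighborhood of zero. By termwise differentiation, the $m$th derivative of $\phi_l(\zeta)-w_l\zeta$ is $O(|\zeta|^{1+\re\lambda-m})$. Since $\re\lambda>r-1$, each $\phi_l$ is $C^r$ with $\phi_l'(0)=w_l>0$. Extend it from a small interval to an odd $C^r$ function on $\R$ with positive derivative.

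For small $\zeta>0$, let $z=(\zeta^\lambda,\zeta^{\bar\lambda})$. Then $x(z)$ is real and
\[
\phi_l\big(\zeta a_l(z)\big)=\zeta\,a_l(z)\,(F_l\star a_l)(z).
\]
By \eqref{eq_H}, $\zeta x(z)$ is an operating point of $\Phi$ across $k$, with flow $\zeta T_k(F)(z)=\zeta/R_k$. Oddness covers $\zeta<0$.
\end{IEEEproof}

\subsection{Extension to All Tensions}

If we kept the data linear at larger tensions, the growing oscillation could destroy monotonicity. We instead continue both networks together, by the method of steps for delay equations.

\begin{lemma}\label{lm_global}
Let $\G$ be 2-connected and $r\ge1$. Let $\Psi^0,\Phi^0$ be networks of odd $C^r$ functions with positive derivatives, whose equivalent edge functions across the edges agree near zero. Then there are indistinguishable networks $\Psi,\Phi$ that coincide near zero with $\Psi^0,\Phi^0$, respectively. Their edge functions are odd and $C^r$, with derivatives bounded below by a positive constant.
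\end{lemma}
\begin{IEEEproof}
Let $\chi_k[\Psi]$ be the equivalent edge function between the ends of $k$ in $\G-k$, so that $\bar\psi_k=\psi_k+\chi_k[\Psi]$. For odd, strictly increasing edge functions, $\chi_k[\Psi]$ is odd and increasing, and it has two further properties.

(a) Suppose the edge functions are given on $[-t,t]$ and are $C^r$ with positive derivative on $(-t,t)$. Then on some open interval containing $[-t,t]$, the function $\chi_k[\Psi]$ is $C^r$ and is the same for all strictly increasing extensions of $\Psi$. To see this, fix one extension. By Lemma~\ref{lm_basic}~iii), all tensions in $\G-k$ lie in $(-t,t)$ when $|\zeta|\le t$. By continuity, this remains true for slightly larger $|\zeta|$. These operating points serve for every extension, and they are $C^r$ in $\zeta$ by the implicit function theorem.

(b) For $\zeta>0$, we have $\chi_k[\Psi](\zeta)\le\sum_l\psi_l(\zeta/2)$. Indeed, the flow runs from higher to lower potential, so it decomposes into descending paths between the terminals. Each path has at least two edges, and so contains an edge with $|\zeta_l|\le\zeta/2$. The total flow is at most the sum of the absolute flows on such edges.

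Suppose the given data agree on $[-2t_0,2t_0]$. On this interval, define the $C^r$ functions
\[
\gamma_k^0=\psi_k^0-\chi_k[\Phi^0]=\phi_k^0-\chi_k[\Psi^0].
\]
By (a), there is $t_1\in(t_0,2t_0)$ such that all $\chi_k[\Psi^0]$ and $\chi_k[\Phi^0]$ on $[-t_1,t_1]$ depend only on the edge functions on $[-t_0,t_0]$. Choose odd $C^r$ functions $\gamma_k$ on $\R$ such that $\gamma_k=\gamma_k^0$ on $[0,t_0]$, $\gamma_k'\ge(\gamma_k^0)'$ on $[t_0,t_1]$, and $\gamma_k'\ge1$ on $[t_1,\infty)$. We solve the system
\begin{equation}\label{eq_cross}
\psi_k=\gamma_k+\chi_k[\Phi],\qquad \phi_k=\gamma_k+\chi_k[\Psi].
\end{equation}
On $[-t_1,t_1]$, adding $\gamma_k-\gamma_k^0$ to both $\psi_k^0$ and $\phi_k^0$ gives an odd $C^r$ solution with positive derivatives.

Suppose this solution has been continued to $(-t,t)$, where $t\ge t_1$. It is bounded by (b), so it extends continuously to $[-t,t]$. By (a), the right sides of \eqref{eq_cross} are then determined and $C^r$ on a larger interval. They continue the solution uniquely, with derivatives at least one for $|\zeta|\ge t_1$. The maximal solution is therefore defined on all of $\R$, and
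\[
\bar\psi_k=\gamma_k+\chi_k[\Phi]+\chi_k[\Psi]=\bar\phi_k
\]
for every edge $k$.
\end{IEEEproof}

\begin{theorem}\label{thm_main}
Suppose $\G$ is not a ring graph, and let $r\ge1$ be an integer. There are indistinguishable networks $\Psi\ne\Phi$ on $\G$ whose edge functions are odd and $C^r$, with derivatives bounded below by a positive constant. The network $\Psi$ can be chosen linear near the origin, with $\Phi$ not linear on any neighborhood of the origin.
\end{theorem}
\begin{IEEEproof}
Some block of $\G$ is 2-connected and not a ring graph. On that block, take $w$ from Lemma~\ref{lm_roots} and let $\psi_k^0(\zeta)=w_k\zeta$. Take $\Phi^0$ from Lemma~\ref{lm_local}, and apply Lemma~\ref{lm_global}. On all other edges, put $\psi_k(\zeta)=\phi_k(\zeta)=\zeta$. The equivalent edge function across an edge depends only on its block, so the resulting networks are indistinguishable.
\end{IEEEproof}

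Both networks are strictly positive in the sense of~\cite{CZWS}. For $\G=K_n$ with $n\ge4$, their equivalent edge functions agree between all pairs of nodes. There is no conflict with Theorem~\ref{thm_smooth}, because the weights $w$ depend on $r$. Theorems~\ref{thm_ring} and~\ref{thm_main} together give the following classification.

\begin{corollary}
For a connected simple graph $\G$, the following are equivalent:
\begin{itemize}
\item[i)] $\G$ is a ring graph;
\item[ii)] indistinguishable monotone networks on $\G$ are equal;
\item[iii)] for some finite $r\ge1$, indistinguishable networks on $\G$ with $C^r$ edge functions of positive derivative are equal.
\end{itemize}
\end{corollary}

\section{Explicit Examples}\label{sec_ex}

Suppose all edges of $K_n$ carry the same odd, strictly increasing function $\psi$. At an operating point, the nonterminal nodes lie midway between the terminals, so
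\begin{equation}\label{eq_Kn}
\bar\psi_{pq}(\zeta)=\psi(\zeta)+(n-2)\psi(\zeta/2).
\end{equation}
Put $\omega=\pi/\ln2$. Then $\omega^2<21$, and halving $\zeta$ reverses the sign of $\cos(\omega\ln|\zeta|)$. We first use this to test condition~\eqref{eq_order}.

\begin{example}
Let $n\ge5$, $\kappa=\log_2(n-2)$, $|\epsilon|\le1/5$, and
\[
\psi(\zeta)=\zeta+\sgn(\zeta)|\zeta|^\kappa\big(1+\epsilon\cos(\omega\ln|\zeta|)\big).
\]
This function is $C^r$ for $r<\kappa$, and $\psi'(0)=1$. Also $\psi'\ge1$, because $\sqrt{\kappa^2+\omega^2}<5\kappa$. By \eqref{eq_Kn}, the equivalent edge functions do not depend on $\epsilon$.

For unit weights on $K_n$, we have $|C_{kl}|=1/2$ for adjacent edges and $C_{kl}=0$ for disjoint edges. Hence $\rho(M_w(r+1)-I)=(n-2)2^{-r}$, and \eqref{eq_order} reads $r>\kappa$. For these weights, Theorem~\ref{thm_smooth} thus gives the exact number of derivatives needed, except possibly in the borderline case $r=\kappa$.
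\end{example}

The second example shows that the hidden part of a network can decide whether agreement is reached.

\begin{example}
On $K_4$, let $\Psi$ and $\Phi$ have the edge functions
\[
\psi(\zeta)=\zeta,\qquad \phi(\zeta)=\zeta\big(1+\tfrac15\cos(\omega\ln|\zeta|)\big).
\]
The function $\phi$ is Lipschitz, with slopes between $0.06$ and $1.94$. By \eqref{eq_Kn}, every equivalent edge function of either network is $2\zeta$. Let the nodes be single integrators.

Add a negative edge with function $-1.9\zeta$ between one pair $p,q$. In both networks $\mathbf G\ge(y_p-y_q)^2$, so the new cocontent is at least $0.05\,\mathbf G$. Since the mean of $\y$ is conserved, trajectories are bounded. An equilibrium is an operating point with $2\zeta=1.9\zeta$, and is therefore an agreement state. Both networks reach agreement from every initial state, in accordance with \cite[Cor.~5]{CZWS}.

Now add this negative edge on both pairs $\{1,2\}$ and $\{3,4\}$. The Laplacian of the linear network has eigenvalues $0$, $0.2$, $0.2$ and $4$, so it still reaches agreement. For $\Phi$, the new cocontent at $\y=(t,0,t,0)^T$, $t>0$, is
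\[
4\int_0^t\phi(\tau)\,d\tau-1.9t^2=t^2\Big(0.1+0.8\re\frac{t^{\mathrm i\omega}}{2+\mathrm i\omega}\Big).
\]
Since $|2+\mathrm i\omega|<5$, this is below $-0.06t^2$ along a sequence $t\to0$. The cocontent is nonincreasing along trajectories and vanishes at agreement. So agreement fails on an open set of initial states that comes arbitrarily close to the agreement space.

Consequently, no criterion that sees a monotone network only through its equivalent edge functions can be necessary and sufficient for agreement under two added negative edges.
\end{example}

Finally, nondegeneracy cannot be removed from Theorem~\ref{thm_smooth} or Corollary~\ref{cor_graph}, even for polynomial edge functions.

\begin{proposition}
For every $\alpha>1$, there are two networks with edge functions $w_k\sgn(\zeta)|\zeta|^\alpha$, $w_k>0$, that have the same labeled nodes, different edge sets, and the same equivalent edge function between every pair of nodes. For the cubic law $\alpha=3$, seven nodes suffice.
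\end{proposition}
\begin{IEEEproof}
By homogeneity, $\bar\psi_{pq}(\zeta)=c_{pq}\sgn(\zeta)|\zeta|^\alpha$. Weights add in parallel, and in series they combine as $\langle w_1,\dots,w_j\rangle=(\sum_iw_i^{-1/\alpha})^{-\alpha}$. Let $\beta=1+1/\alpha<2$, and choose an integer $m\ge2$ with
\begin{equation}\label{eq_m}
(m-1)^\beta+m-1>m^\beta .
\end{equation}
Every large $m$ works, and $m=3$ works for $\alpha=3$.

Take a node $o$ and two sets $\mathcal A,\mathcal B$ of $m$ nodes each. Join every node of $\mathcal A$ to every node of $\mathcal B$ with weight one, and to $o$ with weight $u>0$. Join every two nodes of $\mathcal B$ with weight $u'=u/(2^\alpha+m-2)$.

If both terminals lie in $\mathcal A$, or both in $\mathcal B$, all other nodes are at the middle potential. In both cases, $c_{pq}=(m+u)2^{-\alpha}$. By symmetry, all pairs with one terminal in each set share one coefficient. For the pairs containing $o$, merging symmetric nodes gives
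\begin{align*}
c_{\mathcal A}&=u+\langle(m-1)u,\ m(m-1),\ m\rangle,\\
c_{\mathcal B}&=\big\langle mu,\ m+\langle m(m-1),\,(m-1)u'\rangle\big\rangle .
\end{align*}
Expanding at $u=0$, we find
\[
\frac{c_{\mathcal B}-c_{\mathcal A}}{u^\beta}\to\alpha m^{-1/\alpha}\big((m-1)^\beta+m-1-m^\beta\big),
\]
which is positive by \eqref{eq_m}. For $u\ge m^2$, we have $c_{\mathcal A}>m^2>c_{\mathcal B}$. Hence $c_{\mathcal A}=c_{\mathcal B}$ for some $u>0$. For this $u$, exchanging the roles of $\mathcal A$ and $\mathcal B$ preserves every $c_{pq}$ and changes the neighbors of $o$.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec_end}

The equivalent edge functions across the edges determine all monotone networks on a graph exactly when it is a ring graph. On any other graph, they still determine strictly convex networks among those that are smooth and nondegenerate at the origin, but no fixed finite number of derivatives is enough.

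Two questions are not settled here. The first is whether sublinear power laws, such as the finite-time protocols simulated in~\cite{CZWS}, are determined within their own class on every graph. The second is to classify the graphs on which monotone networks are determined when nonadjacent pairs are measured as well. By adding zero edges, Theorem~\ref{thm_ring} covers every connected spanning subgraph of a ring graph, while Theorem~\ref{thm_main} excludes the complete graphs on four or more nodes.

\end{document}
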